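\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\lead}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Accumulation points of the revised sequential quadratic semidefinite
programming method:\\ counterexamples and a sharp multiplier threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In 2022, Okabe, Yamakawa and Fukuda revised a stabilized sequential
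quadratic semidefinite programming (SQSDP) method. They stated that every
accumulation point of its iterates is a complementarity-approximate-KKT (CAKKT)
point or an infeasible stationary point, but their proof treats only a
distinguished subsequence. We study how far the conclusion extends to the whole
sequence, keeping their assumptions. Suppose that the constraints are analytic,
that one accumulation point is feasible, and that the multipliers are
$O(\sigma_k^{-\theta})$ with $\theta<1/2$, where $\sigma_k$ is the penalty
parameter. We prove that all accumulation points are then approximate-KKT
(AKKT) points, and CAKKT points if the matrix constraint is diagonal. Three
examples, available for every choice of the parameters, mark the limits of this
result. With $\theta=1/2$, the method can accumulate at strictly feasible
nonstationary points of a polynomial problem. With bounded multipliers, it can
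accumulate at infeasible nonstationary points of a polynomial problem, from an
interval of initial points. With zero multipliers and a $C^\infty$ objective,
CAKKT can fail for a nondiagonal $2\times2$ constraint. Each example disproves
the statement for the whole sequence.
\end{abstract}

\section{Introduction}

This paper concerns the \emph{nonlinear semidefinite programming} problem
\begin{equation}
\label{eq:nsdp}\tag{NSDP}
\underset{x\in\R^n}{\mbox{minimize}}\ \ f(x)\qquad
\mbox{subject to}\quad g(x)=0,\quad X(x)\in\Sy^d_+,
\end{equation}
with $C^2$ data $f\colon\R^n\to\R$, $g\colon\R^n\to\R^m$ and
$X\colon\R^n\to\Sy^d$. Here $\Sy^d_+$ is the positive semidefinite cone in the
space $\Sy^d$ of symmetric matrices of order~$d$.

Early convergence results for \emph{sequential quadratic semidefinite
programming} (SQSDP), such as those of Correa and Ram\'irez~\cite{CR04}, need a
constraint qualification. To treat degenerate problems, Yamakawa and
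Okuno~\cite{YO20} adapted the stabilized methods of Wright~\cite{Wr98} and of
Gill and Robinson~\cite{GR13}. Their analysis uses the \emph{approximate-KKT}
(AKKT) and \emph{trace-AKKT} (TAKKT) conditions of~\cite{AHV20}. Okabe,
Yamakawa and Fukuda~\cite{OYF22} then changed the complementarity residual in
order to reach the stronger \emph{complementarity-AKKT} (CAKKT)
condition~\cite{AFHSS21,AMS10}.

Their main result~\cite[Theorem~4.4]{OYF22} asserts that \emph{every}
accumulation point of the iterates is a CAKKT point, or is infeasible and
stationary for the constraint violation. The proof examines only iterates at
which the multipliers have just been updated. The same is true
of~\cite[Theorem~3]{YO20}, and the recent Riemannian version~\cite{YO26} also
argues along a subsequence. Those subsequential results are not in question
here. We ask whether they can be improved to cover the remaining iterates.

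We show that in general they cannot, and we identify conditions under which
they can. All statements below are under the assumptions of~\cite{OYF22}, and
$\sigma_k$ denotes the penalty parameter.
\begin{itemize}
\item Let $g$ and $X$ be analytic, let one accumulation point be feasible, and
let the multipliers be $O(\sigma_k^{-\theta})$ with $\theta<1/2$. Then every
accumulation point is AKKT, and it is CAKKT if $X$ is diagonal
(Theorem~\ref{thm:main}).
\item The infeasible alternative does not extend, even with bounded multipliers
and polynomial data in one variable. It fails for an open interval of initial
points (Theorem~\ref{thm:infeasible}).
\item The exponent $1/2$ is sharp. With $\theta=1/2$, polynomial data and
diagonal $X$, a proportion of the iterates arbitrarily close to one can
approach points with $X\succ O$ and $\nabla f\ne0$ (Theorem~\ref{thm:half}).
\item For nondiagonal $X$, AKKT cannot be replaced by CAKKT, even if all
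multipliers vanish. This example has a quadratic $2\times2$ constraint and a
$C^\infty$ objective (Theorem~\ref{thm:matrix}).
\end{itemize}
Thus, under the conditions of the first item, the passage from AKKT to CAKKT
that motivates~\cite{OYF22} holds for the whole sequence in nonlinear
programming, but not in nonlinear semidefinite programming.

Several of our tools come from earlier work. Chamberlain~\cite{Ch79} exhibited
cycling of SQP methods. Dai~\cite{Da13} and Mascarenhas~\cite{Ma14} built
counterexamples for unconstrained methods by interpolating data along a
self-similar orbit, and our first two examples use that device. Spiral examples
and finite-length arguments are classical, see~\cite{AMA05}; in the recent
spirals of Tao~\cite{Ta26}, unlike ours, all accumulation points are
stationary. Multiplier bounds that grow as the penalty is strengthened appear
in augmented Lagrangian methods~\cite{BDM26}. The theory of those
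methods~\cite{AFHSS21,AMS10} concerns approximate stationary points of the merit
function, whereas we must also control the line search iterates between them.

Section~\ref{sec:prelim} collects notation and background, and
Section~\ref{sec:method} recalls the method. The convergence theorem is proved
in Section~\ref{sec:conv}, and the examples are constructed in
Section~\ref{sec:examples}. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

We write $c(x):=(g(x),X(x))$, and denote its derivative by $J(x)$, with adjoint
$J(x)^*$. Multipliers are pairs $\lambda=(y,Z)$ in the cone
$\cC:=\R^m\times\Sy^d_+$, with $\norm{\lambda}^2:=\norm{y}^2+\norm{Z}_F^2$. The
projection onto $\cC$ is $[(y,Z)]_+:=(y,[Z]_+)$, where $[Z]_+$ is the
projection onto $\Sy^d_+$. It is nonexpansive, and it is the gradient of
$\frac12\norm{[\,\cdot\,]_+}^2$. The Lagrangian and the feasibility measure are
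\[
L(x,\lambda):=f(x)-\inner{c(x)}{\lambda},\qquad
P(x):=\tfrac12\norm{[-c(x)]_+}^2 .
\]

\subsection{Optimality conditions}

We use the definitions of~\cite[Section~2.1]{OYF22}.

\begin{definition}
A feasible point $x^*$ is an AKKT, TAKKT or CAKKT point if there are
$x_k\to x^*$ and $\lambda_k=(y_k,Z_k)\in\cC$ with
$\nabla_xL(x_k,\lambda_k)\to0$ and, respectively:
\begin{description}
\item[AKKT.] There are orthogonal matrices $U_k\to U$ such that
$U_k^\top Z_kU_k$ and $U^\top X(x^*)U$ are diagonal, and
$(U_k^\top Z_kU_k)_{ii}=0$ for large $k$ whenever $(U^\top X(x^*)U)_{ii}>0$.
\item[TAKKT.] $\inner{X(x_k)}{Z_k}\to0$.
\item[CAKKT.] $X(x_k)\circ Z_k:=\frac12(X(x_k)Z_k+Z_kX(x_k))\to O$.
\end{description}
\end{definition}

CAKKT implies the other two conditions~\cite[Theorem~2.3]{AFHSS21}. If $m=0$
and $X(x^*)\succ O$, each of the three forces $Z_k\to O$, and hence
$\nabla f(x^*)=0$.

\subsection{Subanalytic sets}

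We call a set or map \emph{definable} if it is globally subanalytic. This class
contains the semialgebraic sets and the restrictions to bounded balls of
analytic functions on $\R^n$, and it is closed under first-order definitions.
We need three standard facts, for which see~\cite{DM96}.
\begin{itemize}
\item[(S1)] A definable family of nonempty sets has a definable selection. Each
point in the closure of a definable set is the limit of a definable curve in
that set.
\item[(S2)] Near $0^+$, a definable function of one variable is a convergent
Puiseux series. So it vanishes identically, or it has a leading term
$a\sigma^e$ with $a\ne0$, and it can be differentiated termwise.
\item[(S3)] A definable $C^1$ function has finitely many critical values.
\end{itemize}

\section{The revised SQSDP method}
\label{sec:method}

The merit function at iteration $k$ is
\[
F_k(x):=f(x)+\frac1{2\sigma_k}\norm{[\sigma_k\lambda_k-c(x)]_+}^2 ,
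\]
and the residuals are
\[
r_V:=\norm{g(x)}+[\lambda_{\max}(-X(x))]_+,\quad
r_O:=\norm{\nabla_xL(x,\lambda)}+\norm{X(x)Z}_F,\quad r:=r_V+r_O .
\]
After the matrix variable is eliminated, the subproblem~\cite[(3.1)]{OYF22} is
the minimization of
\[
m_k(\xi):=\inner{\nabla f(x_k)}{\xi}+\tfrac12\inner{H_k\xi}{\xi}
+\frac1{2\sigma_k}\norm{[\sigma_k\lambda_k-c(x_k)-J(x_k)\xi]_+}^2,
\]
where $H_k\succ O$. Its minimizer $p_k$ and the trial multiplier
$\bar\lambda_{k+1}=(\bar y_{k+1},\bar Z_{k+1})$ form the unique solution of
\begin{equation}
\label{eq:sub}
\nabla f(x_k)+H_kp_k=J(x_k)^*\bar\lambda_{k+1},\qquad
\sigma_k\bar\lambda_{k+1}=[\sigma_k\lambda_k-c(x_k)-J(x_k)p_k]_+ .
\end{equation}

\begin{algorithm}[{\cite[Algorithm~3.3]{OYF22}}]
\label{alg}
Fix parameters $\tau,\omega,\beta,\kappa\in(0,1)$ and
$y_{\max}$, $z_{\max}$, $\phi_0$, $\psi_0$, $\gamma_0$, $\sigma_0>0$, and
choose $x_0\in\R^n$ and $\lambda_0\in\cC$. For $k=0,1,\dots$, do the following.
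Quantities that are not updated keep their values.
\begin{description}
\item[Step 1.] Choose $H_k\succ O$ and solve~\eqref{eq:sub}.
\item[Step 2.] Set $x_{k+1}:=x_k+\alpha_kp_k$, where $\alpha_k$ is the largest
$\alpha\in\{1,\beta,\beta^2,\dots\}$ with
\[
F_k(x_k+\alpha p_k)\le F_k(x_k)
+\tau\alpha\max\{\inner{\nabla F_k(x_k)}{p_k},-\omega\norm{p_k}^2\}.
\]
\item[Step 3.] Evaluate $r_V$ and $r_O$ at $(x_{k+1},\bar\lambda_{k+1})$, and
take the first case that applies.

(V-iterate) If $r_V+\kappa r_O\le\phi_k/2$, set $\phi_{k+1}:=\phi_k/2$ and
$\lambda_{k+1}:=\bar\lambda_{k+1}$.

(O-iterate) If $\kappa r_V+r_O\le\psi_k/2$, set $\psi_{k+1}:=\psi_k/2$ and
$\lambda_{k+1}:=\bar\lambda_{k+1}$.

(M-iterate) If
\begin{equation}
\label{eq:test}
\norm{\nabla F_k(x_{k+1})}\le\gamma_k,
\end{equation}
set $\gamma_{k+1}:=\gamma_k/2$, and let $\lambda_{k+1}$ be the projection of
$[\lambda_k-c(x_{k+1})/\sigma_k]_+$ onto
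$\{(y,Z)\mid\norm{y}_\infty\le y_{\max},\ O\preceq Z\preceq z_{\max}I\}$.

(F-iterate) Otherwise, update nothing.
\item[Step 4.] If \eqref{eq:test} holds, set
$\sigma_{k+1}:=\min\{\sigma_k/2,\ r(x_{k+1},\lambda_{k+1})^{3/2}\}$.
\end{description}
\end{algorithm}

As in the convergence analysis of~\cite{OYF22}, we consider infinite runs; in
particular $r(x_k,\lambda_k)>0$ throughout. The hypotheses
of~\cite[Theorem~4.4]{OYF22} are as follows.

\begin{assumption}
\label{ass:basic}
\
\begin{itemize}
\item[(a)] The data $f$, $g$ and $X$ are of class $C^2$.
\item[(b)] The sequence $\{x_k\}$ lies in a closed ball $\Omega$.
\item[(c)] There are $\nu_1,\nu_2>0$ with
$H_k+\sigma_k^{-1}\nabla g(x_k)\nabla g(x_k)^\top\succeq\nu_1I$ and
$H_k\preceq\nu_2I$ for all $k$.
\item[(d)] Near each accumulation point $x^*$, we have
$|P(x)-P(x^*)|\le\varphi(x)\norm{\nabla P(x)}$ for a continuous $\varphi$ with
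$\varphi(x^*)=0$.
\end{itemize}
\end{assumption}

By the \L{}ojasiewicz gradient inequality for definable $C^1$ functions, (d)
holds whenever $g$ and $X$ are analytic. We use the index sets
\[
\cU:=\{k\mid k\mbox{ is a V-, O- or M-iterate}\},\qquad
\cR:=\{k\mid\mbox{\eqref{eq:test} holds}\}\subset\cU .
\]
Note that $F_{k+1}=F_k$ for $k\notin\cU$.

\begin{lemma}
\label{lem:basic}
Items (i) and (ii) below always hold. Items (iii) and (iv) hold under
Assumption~\ref{ass:basic}.
\begin{itemize}
\item[(i)] $\gamma_k/\sigma_k\ge\gamma_0/\sigma_0$.
\item[(ii)] If $F_k(x_k)-F_k(x_k+p_k)\ge\tau\omega\norm{p_k}^2$, then
$\alpha_k=1$.
\item[(iii)] $\nu_1\norm{p_k}\le\norm{\nabla F_k(x_k)}$, and
\[
F_k(x_k)-F_k(x_{k+1})\ge\tau\min\{\nu_1,\omega\}\norm{p_k}\norm{x_{k+1}-x_k}.
\]
\item[(iv)] The set $\cU$ is infinite.
\end{itemize}
\end{lemma}

\begin{proof}
Whenever $\gamma_k$ is halved, $\sigma_k$ is at least halved, which gives (i).
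Item (ii) is immediate from Step~2. The function $m_k$ is $\nu_1$-strongly
convex and $\nabla m_k(0)=\nabla F_k(x_k)$. Hence
$\inner{\nabla F_k(x_k)}{p_k}\le-\nu_1\norm{p_k}^2$, and (iii) follows.

Item (iv) is \cite[Lemma~4.2(iv)]{OYF22}, and its proof is short. If $\cU$ were
finite, $F_k$ would eventually be a fixed function $F$ with locally Lipschitz
gradient. The step sizes would be bounded away from zero, so $p_k\to0$
by~(iii). Then $\nabla F(x_k)=\nabla m_k(0)-\nabla m_k(p_k)\to0$, and
\eqref{eq:test} would hold for all large $k$, a contradiction.
\end{proof}

\section{Global convergence}
\label{sec:conv}

Throughout this section we suppose Assumption~\ref{ass:basic} and the following
one.

\begin{assumption}
\label{ass:extra}
\
\begin{itemize}
\item[(e)] The functions $g$ and $X$ are real analytic.
\item[(f)] $\norm{\lambda_k}=O(\sigma_k^{-\theta})$ for some
$\theta\in[0,1/2)$.
\item[(g)] Some accumulation point of $\{x_k\}$ is feasible.
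\end{itemize}
\end{assumption}

By increasing $\theta$ and adding a constant to $f$, we may take $\theta$
rational and $f\ge0$ on $\Omega$. The letter $C$ denotes constants independent
of $k$. We need three lemmas. The first limits the number of multiplier updates
per value of the penalty parameter.

\begin{lemma}
\label{lem:count}
For every $\eta>0$, we have $\sum_{k\in\cU}\sigma_k^\eta<\infty$. In
particular, $\sigma_k\to0$.
\end{lemma}

\begin{proof}
The sum over $\cR$ is dominated by a geometric series. So is the sum over those
$k\notin\cR$ with $k+1\in\cR$, since there $\sigma_k=\sigma_{k+1}$. It remains
to consider V- and O-iterates $k$ with $k,k+1\notin\cR$.

Let such a $k$ be the $i$-th V-iterate or the $i$-th O-iterate of the run. Then
$r:=r(x_{k+1},\lambda_{k+1})\le C2^{-i}$. Put $\sigma:=\sigma_k=\sigma_{k+1}$,
$c:=c(x_{k+1})$, $w:=\sigma\lambda_{k+1}$ and $u:=[w-c]_+$. Both $w$ and $u$
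are bounded, by (f). Since $w\in\cC$, we have $\inner{w-c-u}{w-u}\le0$, and so
\[
\norm{w-u}^2\le\inner{c}{w}+\inner{-c}{u}
\le\inner{c}{w}+\norm{[-c]_+}\norm{u}\le Cr .
\]
As $\nabla F_{k+1}(x_{k+1})=\nabla_xL(x_{k+1},\lambda_{k+1})
+J(x_{k+1})^*(w-u)/\sigma$, this gradient has norm at most $C\sqrt r/\sigma$.
By Lemma~\ref{lem:basic}(iii), the same kind of bound holds for
$\norm{x_{k+2}-x_{k+1}}$. Moreover, $\nabla F_{k+1}$ is $(C/\sigma)$-Lipschitz
on $\Omega$. From $k+1\notin\cR$ and Lemma~\ref{lem:basic}(i), we obtain
\[
(\gamma_0/\sigma_0)\,\sigma\le\gamma_{k+1}
<\norm{\nabla F_{k+1}(x_{k+2})}\le C\sqrt r/\sigma^2 .
\]
Thus $\sigma_k\le C2^{-i/6}$, and the remaining sum converges. The last claim
follows because $\cU$ is infinite and $\{\sigma_k\}$ is nonincreasing.
\end{proof}

The second lemma is a \L{}ojasiewicz-type estimate for the shifted constraint
violation, obtained by the classical curve selection argument.

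\begin{lemma}
\label{lem:loj}
For every $C_1>0$, there are $\delta,\eta,C_2>0$ such that
$\norm{[w-c(x)]_+}\le C_2\sigma^{1/2+\eta}$ whenever $0<\sigma\le\delta$ and
\begin{equation}
\label{eq:set}
x\in\Omega,\quad P(x)\le\delta,\quad\norm{w}\le C_1\sigma^{1-\theta},\quad
\norm{J(x)^*[w-c(x)]_+}\le C_1\sigma .
\end{equation}
\end{lemma}

The proof is given in Appendix~A. The third lemma shows that the changes of
merit function cost only a finite amount in total. Define
\[
a_k:=\sqrt{\sigma_k}\,\norm{\lambda_k},\qquad
b_k:=\sqrt{2P(x_k)/\sigma_k}.
\]
By (f) and Lemma~\ref{lem:count}, we have $a_k\to0$ and
$\sum_{k\in\cU}(a_k+a_{k+1})<\infty$.

\begin{lemma}
\label{lem:energy}
The following statements are true.
\begin{itemize}
\item[(i)] $P(x_k)\to0$.
\item[(ii)] For some $\eta>0$, we have
$\norm{[\sigma_k\lambda_k-c(x_{k+1})]_+}\le C\sigma_k^{1/2+\eta}$ for all
$k\in\cR$.
\item[(iii)] The sequence $\{b_k\}$ is bounded, and
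$\sum_k\norm{p_k}\norm{x_{k+1}-x_k}<\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Consider the nonnegative numbers
\[
\sigma_kF_k(x_k)=\sigma_kf(x_k)
+\tfrac12\norm{[\sigma_k\lambda_k-c(x_k)]_+}^2 .
\]
Neither the line search nor a reduction of the factor in front of $f$ increases
them. A change of the shift $\sigma_k\lambda_k$ occurs only for $k\in\cU$, and
adds at most $C\sigma_k^{1-\theta}$. By Lemma~\ref{lem:count}, the sequence
converges. Since $\sigma_kF_k(x_k)-P(x_k)\to0$, so does $\{P(x_k)\}$, and the
limit is zero by (g).

(ii) For $k\in\cR$, the test \eqref{eq:test} gives
\[
\norm{J(x_{k+1})^*[\sigma_k\lambda_k-c(x_{k+1})]_+}
\le\sigma_k\big(\gamma_0+\norm{\nabla f(x_{k+1})}\big).
\]
In view of (i), Lemma~\ref{lem:loj} applies for all large $k\in\cR$.

(iii) We may take $\eta\le1/2-\theta$ in (ii). Nonexpansiveness then gives
$P(x_{k+1})\le C\sigma_k^{1+2\eta}$ for $k\in\cR$. Since
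$r\ge r_V\ge\sqrt{2P/d}$, Step~4 yields
\[
b_{k+1}^2\le\max\Big\{\frac{4P(x_{k+1})}{\sigma_k},\ CP(x_{k+1})^{1/4}\Big\}
\le C\big(\sigma_k^{2\eta}+\sigma_k^{1/4}\big),\qquad k\in\cR .
\]
Hence $\sum_{k\in\cR}b_{k+1}<\infty$. Now put $e_k:=\sqrt{2F_k(x_k)}$ and
$e_k':=\sqrt{2F_k(x_{k+1})}\le e_k$. The number $\sqrt{2F_k(x)}$ is the norm of
the pair $\big(\sqrt{2f(x)},\ \sigma_k^{-1/2}[\sigma_k\lambda_k-c(x)]_+\big)$,
so the triangle inequality gives
\[
e_{k+1}-e_k'\le
\begin{cases}
0,&k\notin\cU,\\
a_k+a_{k+1},&k\in\cU\setminus\cR,\\
a_{k+1}+b_{k+1},&k\in\cR .
\end{cases}
\]
The right-hand side is summable. Therefore $\{e_k\}$ is bounded and
$\sum_k(e_k-e_k')<\infty$. It follows that $b_k\le e_k+a_k$ is bounded and that
$\sum_k(F_k(x_k)-F_k(x_{k+1}))<\infty$. Lemma~\ref{lem:basic}(iii) completes
the proof.
\end{proof}

We can now treat all accumulation points.

\begin{theorem}
\label{thm:main}
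Under Assumptions~\ref{ass:basic} and~\ref{ass:extra}, every accumulation point
of $\{x_k\}$ is an AKKT point of~\eqref{eq:nsdp}. If $X(x)$ is diagonal for all
$x$, then every accumulation point is a CAKKT point.
\end{theorem}

\begin{proof}
Let $x^*$ be an accumulation point. It is feasible by
Lemma~\ref{lem:energy}(i). Either (a) no subsequence satisfies
$(x_k,p_k)\to(x^*,0)$, or (b) some subsequence does.

\lead{Case (a)} There is $\epsilon>0$ such that $\norm{p_k}\ge\epsilon$ for all
large $k$ with $\norm{x_k-x^*}\le\epsilon$. By Lemma~\ref{lem:energy}(iii), the
steps that start in this ball have summable lengths. Take an iterate within
$\epsilon/2$ of $x^*$, so late that the tail of this sum is below $\epsilon/2$.
From there on, the sequence stays in the ball and has finite length. Hence
$x_k\to x^*$.

We finish as in~\cite{OYF22}. If there are infinitely many V- or O-iterates,
then $r(x_{k+1},\lambda_{k+1})\to0$ along them, and $x^*$ is a CAKKT point.
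Otherwise there are infinitely many M-iterates, and $\gamma_k\to0$. Along them,
$\tilde\lambda_k=(\tilde y_k,\tilde Z_k):=[\lambda_k-c(x_{k+1})/\sigma_k]_+$
satisfies
\[
\nabla_xL(x_{k+1},\tilde\lambda_k)=\nabla F_k(x_{k+1})\to0,\qquad
X(x_{k+1})\tilde Z_k=\sigma_k(Z_k-\tilde Z_k)\tilde Z_k\to O,
\]
where the second limit uses $a_k\to0$ and Lemma~\ref{lem:energy}(ii). Again
$x^*$ is a CAKKT point, and hence an AKKT point.

\lead{Case (b)} We work along the subsequence. By~\eqref{eq:sub},
\begin{equation}
\label{eq:stat}
\nabla_xL(x_k,\bar\lambda_{k+1})=-H_kp_k\to0 .
\end{equation}
Let $W_k$ be the matrix component of $c(x_k)+J(x_k)p_k-\sigma_k\lambda_k$. Then
$W_k\to X(x^*)$ and $\bar Z_{k+1}=[-W_k]_+/\sigma_k$. Diagonalize $W_k$ by an
orthogonal matrix $U_k$, and pass to a subsequence with $U_k\to U$. These
matrices show that $x^*$ is an AKKT point.

Now let $X$ be diagonal. Denote by $c_1,\dots,c_{m+d}$ the entries of $g$ and
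the diagonal entries of $X$, and by $\ell_{k,i}$ the corresponding entries of
$\bar\lambda_{k+1}$. Deleting the off-diagonal entries of $\bar Z_{k+1}$
preserves~\eqref{eq:stat}. So it suffices to show that
$\pi_{k,i}:=c_i(x_k)\ell_{k,i}\to0$ for all $i$, along a further subsequence.

Put $\mu_k:=\sqrt{\sigma_k}\norm{\bar\lambda_{k+1}}$, and take the inner
product of the second equation in~\eqref{eq:sub} with $\bar\lambda_{k+1}$.
Since $J(x_k)^*\bar\lambda_{k+1}$ is bounded, we obtain
\[
\Big|\sum_i\pi_{k,i}+\mu_k^2\Big|\le a_k\mu_k+C\norm{p_k}.
\]
Also $\pi_{k,i}\ge-b_k\mu_k$, because a negative $\pi_{k,i}$ comes from a
violated constraint. As $\{b_k\}$ is bounded, so are $\{\mu_k\}$ and
$\{\pi_{k,i}\}$. We may assume that they converge, with limits satisfying
\begin{equation}
\label{eq:pi}
\sum_i\pi_i=-\mu^2,\qquad\pi_i\ge-C\mu .
\end{equation}
The triples $(\sigma_k,x_k,\ell_k)$ lie in the definable set given by
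$\sigma>0$, $x\in\Omega$ and
\[
\ell_i\ge0\ \ (i>m),\qquad\Big\|\sum_i\ell_i\nabla c_i(x)\Big\|\le C,\qquad
\sigma\norm{\ell}^2\le C,\qquad P(x)\le C\sigma .
\]
Apply (S1) to its image under
$(\sigma,x,\ell)\mapsto(\sigma,x,(c_i(x)\ell_i)_i)$. This gives a definable
curve $(\sigma,x(\sigma),\ell(\sigma))$ in the set with $x(\sigma)\to x^*$ and
$c_i(x(\sigma))\ell_i(\sigma)\to\pi_i$ as $\sigma\downarrow0$. Let $\rho_i$ be
the leading exponent of $c_i(x(\sigma))$, with $\rho_i:=0$ if this function
vanishes identically. By (S2), we have $\sigma x'(\sigma)\to0$, and
\[
\sum_i\rho_i\pi_i
=\lim_{\sigma\downarrow0}\sum_i\ell_i\,\sigma\frac{d}{d\sigma}c_i(x(\sigma))
=\lim_{\sigma\downarrow0}
\Big\langle\sum_i\ell_i\nabla c_i(x(\sigma)),\ \sigma x'(\sigma)\Big\rangle=0 .
\]
If $\pi_i>0$, then $\rho_i\le1/2$, because $\ell_i=O(\sigma^{-1/2})$. If
$\pi_i<0$, then the constraint is violated, so $c_i^2\le2P\le2C\sigma$ and
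$\rho_i\ge1/2$. In every case $\rho_i\pi_i\le\pi_i/2$, and summing gives
$0\le-\mu^2/2$. Hence $\mu=0$, and \eqref{eq:pi} forces $\pi_i=0$ for all $i$.
\end{proof}

Condition (f) can be enforced. It suffices to fix $\Lambda>0$ and
$\theta\in[0,1/2)$, and to add the requirement
$\norm{\bar\lambda_{k+1}}\le\Lambda\sigma_k^{-\theta}$ to the V- and O-tests.
The proofs above use only that these tests are necessary for a V- or O-iterate,
so Theorem~\ref{thm:main} holds for this variant without assuming~(f).

\section{Counterexamples}
\label{sec:examples}

In this section, the parameters of Algorithm~\ref{alg} are arbitrary and fixed.
All constraints are polynomial, and all three runs satisfy
Assumption~\ref{ass:basic}. Each therefore
contradicts~\cite[Theorem~4.4]{OYF22} as stated.

\subsection{Problem with infeasible nonstationary accumulation points}

In the first example, each M-iterate reverses the sign of $y_k$ and thereby
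raises the merit function. This pays for a step to a point that is almost
equally infeasible but far from stationary. Conditions (e) and (f) hold, with
$\theta=0$.

\begin{theorem}
\label{thm:infeasible}
There are polynomials $f,g\colon\R\to\R$ with $g(0)=0$, and a nonempty open
interval of initial points $x_0$, with the following property. For $X\equiv1$,
$H_k=1$ and $\lambda_0=(y_{\max},0)$, we have $\norm{\lambda_k}=y_{\max}$ for
all $k$ and
\[
(x_{4j},x_{4j+1},x_{4j+2},x_{4j+3})\to(2,1,-2,-1),
\]
although $g(\pm2)\ne0$ and $P'(\pm2)\ne0$.
\end{theorem}

\begin{proof}
Let $Y:=y_{\max}$, let $G$ be large, and write $s:=\sigma/G^2$, where
$\sigma\le\sigma_0$ is the current penalty parameter. Constants in $O(\cdot)$
depend only on the parameters; in particular $G^2s=O(1)$. The matrix multiplier
stays zero, and the step is $p=-F'/(1+(g')^2/\sigma)$.

With $t:=x-1$, consider the model data
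\[
\begin{array}{lll}
f=-3t,&g=G\sqrt{1+3t^2},&\mbox{for }|x-1|\le\frac14,\\[3pt]
f=-6YG+(YG-1)t+\frac12t^2,\quad&g=Gt,&\mbox{for }|x-2|\le\frac14,
\end{array}
\]
reflected so that $f$ is even and $g$ is odd. Apply Weierstrass's theorem in
the $C^3$ norm, correct the $2$-jets at $\pm1,\pm2$ by Hermite interpolation,
and symmetrize. For any $\epsilon>0$, this gives an even polynomial $f$ and an
odd polynomial $g$ such that $f,f',g,g'$ differ from the model by at most
$\epsilon|x-i|^2$ whenever $|x-i|\le\frac14$ and $i\in\{\pm1,\pm2\}$.

All points below satisfy $|x-i|=O(Gs)$ for some such $i$, and $|y|=Y$. The
quantities $\sigma F$, $\sigma F'$ and $(g')^2$ are polynomials in
$(\sigma,y,f,f',g,g')$. So, if $\epsilon$ is small in terms of $G$, the
approximation changes $F$, $F'$ and $(g')^2/\sigma$ by at most $s$. Near
$\pm2$, it changes $p=-\sigma F'/(\sigma+(g')^2)$ by at most $s^2$. These
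errors are absorbed in the estimates that follow.

Up to a term independent of $x$, the merit function is
$E:=f-yg+(g^2-G^2)/(2\sigma)$. For the model,
\[
E=\begin{cases}
-3t-yG\sqrt{1+3t^2}+3t^2/(2s)&\mbox{near }1,\\
-6YG-t+\frac12t^2+(t^2-1)/(2s)&\mbox{near }2,\mbox{ if }y=Y.
\end{cases}
\]
At all these points $r\ge r_V\ge G/2$. Hence, for large $G$, no V- or O-iterate
occurs, and every reduction of $\sigma$ is an exact halving. Suppose that
\begin{equation}
\label{eq:state}
y=Y,\qquad|x-2-6YGs|<\sqrt G\,s .
\end{equation}
At such a point $E=O(\sqrt G)$ and $F'\ge1/(2s)>\gamma_0$. We show that two
iterations lead to the mirror image of~\eqref{eq:state} under
$(x,y)\mapsto(-x,-y)$, with $s$ halved.

\lead{First iteration.} In the model near $2$, $g$ is affine and $f''=H_k$, so
the full step reaches the minimizer $t=s/(1+s)$ of the quadratic expression
for~$E$. Thus the trial point has $t=s+O(s^2)$, and there $E=-YG+O(1)$. Since
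$|p|\le2$, Lemma~\ref{lem:basic}(ii) shows that it is accepted. At this point
\[
F'=-3-\frac{3YGt}{\sqrt{1+3t^2}}+\frac{3t}s+O(s)=O(Gs)=O(\sigma/G).
\]
By Lemma~\ref{lem:basic}(i), this is an M-iterate for large $G$. It halves
$\sigma$, and it sets $y=-Y$ because $g/\sigma\ge G/(2\sigma_0)\ge2Y$.

\lead{Second iteration.} In terms of the new $s$, we have $t=2s+O(s^2)$ and
\[
E=YG+O(1),\qquad F'=3+6YGs+O(s),\qquad(g')^2/\sigma=O(s).
\]
Hence $x+p=-2-6YGs+O(s)$, which satisfies the mirror image of~\eqref{eq:state}
for large $G$. There $E=O(\sqrt G)$, and $|p|\le4$, so the step is accepted. It
is an F-iterate because $|F'|>\gamma_0$.

The algorithm commutes with the reflection. By induction, the asserted limits
hold for every $x_0$ satisfying~\eqref{eq:state} with $\sigma=\sigma_0$.
Finally, $|g(\pm2)|=G$ and $|P'(\pm2)|=G^2$.
\end{proof}

\subsection{Problem with critical multiplier growth}

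Accepting a multiplier $Z$ for an active constraint adds $\sigma\norm{Z}_F^2/2$
to the merit function. When $\theta=1/2$, this amount need not tend to zero,
and it can pay for infinitely many jumps to points with a larger objective
value.

\begin{theorem}
\label{thm:half}
For every integer $N\ge1$, there are a polynomial problem with $n=d=2$, $m=0$
and diagonal $X$, and an initial point with $Z_0=O$, such that the following
hold for $H_k=I$.
\begin{itemize}
\item[(i)] All iterates are feasible, and $\norm{Z_k}_F=O(\sigma_k^{-1/2})$.
\item[(ii)] The iterates approach a periodic sequence of period $2(N+3)$. At
$2N$ points of each period, $X=I$ and $\nabla f\ne0$. These points are not
AKKT, TAKKT or CAKKT points.
\end{itemize}
\end{theorem}

\begin{proof}
Choose $S>\max\{1,\gamma_0,\psi_0,\phi_0/\kappa\}$, and put
\begin{gather*}
T:=N+3,\qquad\mu:=2TS+\gamma_0/2,\qquad K:=2\mu/\gamma_0>1,\\
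v_j:=2^{-j/2-1}\min\{1,\gamma_0,\sqrt{\phi_0\psi_0}\},\qquad
r_j:=(K-1)K^{-2}v_{j+1}\le v_j .
\end{gather*}
Until the last paragraph, we assume that
\begin{equation}
\label{eq:small}
\sigma_0\le\min\{\mu^{-2},r_0^{3/2}\}.
\end{equation}
Let $\eta:=v_0/\sqrt{\sigma_0}$. For $x=(v,z)$, define
\[
f:=f_0(z)+\tfrac12q(z)v^2,\qquad X_1(v,z):=a(z)+v\,h(z),
\]
and $X:=\diag[X_1(v,z),X_1(v,-z)]$. Here $f_0,q,a,h$ are Hermite interpolation
polynomials on the nodes $\pm S,\dots,\pm(N+2)S$, with $f_0$ and $q$ even. We
require $q'=a'=h=0$ at all nodes, and $a=1$, $h'=0$ at the negative nodes. At
$z=iS>0$, we require $f_0=2(i-1)S^2$ and
\[
\begin{array}{c|cccc}
i&f_0'&q&a&h'\\\hline
1&-\gamma_0/2&1-K&0&-K/\eta\\
2&S+2\mu^2/S&\ 1-1/(\sqrt2K^2)\ &0&\sqrt2\mu/(\eta S)\\
3,\dots,N+2&S&0&1&0
\end{array}
\]
An iteration is an F-iterate if both
$|\partial_zL(x_{k+1},\bar Z_{k+1})|$ and $|\partial_zF_k(x_{k+1})|$ are at
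least $S$. Every step below decreases the merit function by at least
$\norm{p}^2$, so it is accepted in full.

Suppose that round $j\ge0$ starts with
\begin{equation}
\label{eq:round}
\begin{gathered}
x=(v_j,(N+2)S),\qquad\sigma=2^{-j}\sigma_0,\qquad
\phi\psi=2^{-j}\phi_0\psi_0,\qquad\gamma=\gamma_0,\\
Z=\diag[0,\zeta_0],\qquad0\le\sigma\zeta_0\le1 .
\end{gathered}
\end{equation}
Put $\sigma':=\sigma/2$ and $\zeta:=\mu/\sqrt{\sigma'}$, and note that
$v_j=\eta\sqrt\sigma$. At the positive nodes, the second diagonal entry of $X$
equals $1$ and has zero gradient. It therefore contributes to neither the merit
function nor the step, and its trial multiplier is zero. At every node
$\partial_vX=O$, so a full step replaces $v$ by $(1-q(z))v$.

\lead{Steps 1 to $N$.} For $z=(N+2)S,\dots,3S$, the solution of~\eqref{eq:sub}
is $p=(0,-S)$, $\bar Z=O$. The merit function equals $f$ and decreases by at
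least $2S^2-\frac12\ge S^2$. These are F-iterates, and they lead to $(v_j,2S)$.

\lead{Step $N+1$.} Here $X_1=0$ and $\partial_zX_1=\sqrt{2\sigma}\,\mu/S$.
System~\eqref{eq:sub} is solved by $p_z=-S$ and $\bar Z=\diag[\zeta,0]$, since
\[
f_0'(2S)-S=2\mu^2/S=\zeta\,\partial_zX_1,\qquad
\sigma\zeta=S\,\partial_zX_1 .
\]
The new point is $(v_{j+1}/K^2,S)$, and the merit function decreases by at
least $2S^2\ge\norm p^2$. At the new point, $X\bar Z=O$ and
$\zeta\,\partial_zX_1=-\mu/K=f_0'(S)$. Thus $r_V=0$ and
$r_O=|\partial_vf|=r_j$. Since
\[
r_j\le v_j\le\tfrac12\sqrt{\phi\psi}\le\tfrac12\max\{\phi,\psi\},
\]
this is a V- or an O-iterate. The gradient of the current merit function at the
new point is $\nabla f$, whose norm is at most $r_j+\gamma_0/2\le\gamma_0$. So
\eqref{eq:test} holds as well. By~\eqref{eq:small}, we have
$r_j^{3/2}\ge2^{-3j/4}\sigma_0\ge\sigma$, and the new penalty parameter
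is~$\sigma'$.

\lead{Step $N+2$.} Now $Z=\diag[\zeta,0]$, and \eqref{eq:sub} gives
$p=((K-1)v,0)$ and $\bar Z=Z$. The merit function decreases by
$\frac12(K-1)(K^2-1)v^2\ge\norm p^2$. At the new point $(v_{j+1}/K,S)$, we have
$\partial_zX_1=-\sqrt{\sigma'}$. Hence
$\partial_zL=\partial_zF=\mu-\gamma_0/2=2TS$, and this is an F-iterate.

\lead{Step $N+3$.} System~\eqref{eq:sub} is solved by $p_z=-TS$ and
$\bar Z=\diag[\bar\zeta,0]$, where $\bar\zeta:=(\mu-TS)/\sqrt{\sigma'}>0$.
Indeed,
\[
-\gamma_0/2-TS=-\sqrt{\sigma'}\,\bar\zeta,\qquad
\sigma'\bar\zeta=\sigma'\zeta-\sqrt{\sigma'}\,TS .
\]
The new point is $(v_{j+1},-(N+2)S)$. Before the step, the merit function is at
least $\mu^2/2-\frac12\ge2T^2S^2-\frac12$. After it, the merit function equals
$f=2(T-2)S^2$, because $X=I$ and $\sigma'\zeta=\mu\sqrt{\sigma'}\le1$. The
decrease exceeds $T^2S^2+1\ge\norm p^2$, and this is an F-iterate.

\medskip
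We have reached \eqref{eq:round} for $j+1$, with $z$ replaced by $-z$ and the
two diagonal entries exchanged. The problem is invariant under this symmetry,
so the rounds repeat forever. We have $v_j\to0$, and $\norm{Z_k}_F$ is either
$0$ or $\mu\sigma_k^{-1/2}$. The points $(0,\pm iS)$ with $3\le i\le N+2$
satisfy $X=I$ and $\norm{\nabla f}=S$. This proves (i) and~(ii).

It remains to remove~\eqref{eq:small}. Carry out the construction with
$\phi_0/2$ and $\epsilon^{3/2}$ in place of $\phi_0$ and $\sigma_0$, for a
sufficiently small $\epsilon>0$. Add the nodes $z':=(N+2)S+\epsilon$ and
$z'':=z'+S$, and their negatives. Give them the same data as $\pm(N+2)S$,
except that
\[
f_0'(z')=\epsilon,\qquad f_0(z')=2(N+2)S^2,\qquad f_0(z'')=2(N+3)S^2,
\]
with $f_0$ still even. Start from $(v_0,z'')$ with $Z_0=O$. The first step
reaches $z'$ and is a V-iterate satisfying~\eqref{eq:test}, so
$\phi_1=\phi_0/2$ and $\sigma_1=\epsilon^{3/2}$. The second step is an
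F-iterate that leads to round~$0$.
\end{proof}

Neither of the two preceding runs changes if $\norm{XZ}_F$ is replaced by
$|\inner XZ|$ in $r_O$. They therefore also
contradict~\cite[Theorem~3]{YO20} as worded in the cited version.

\subsection{Problem with a nondiagonal constraint}

The last example satisfies all of Assumption~\ref{ass:extra}. For
$x=(s,z)\in\R\times\R^2$, let $m=0$ and
\begin{equation}
\label{eq:rankone}
X(x):=\begin{pmatrix}1&s\\s&s^2\end{pmatrix}=ww^\top,\qquad w:=(1,s)^\top .
\end{equation}
Every point is feasible. Moreover,
\[
2\norm{X\circ Z}_F^2=\norm w^2\norm{Zw}^2+(w^\top Zw)^2,\qquad
\inner{\partial_sX}{Z}=2(Zw)_2 ,
\]
so every CAKKT point satisfies $\nabla f=0$. The linearized constraint,
however, is violated by every step in $s$. This slows down the variable $s$
even where $\partial_sf$ is not small.

\begin{theorem}
\label{thm:matrix}
For the constraint~\eqref{eq:rankone}, there are $f\in C^\infty(\R^3)$, an
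initial point, and positive definite matrices $H_k\to I$ such that $Z_k=O$ for
all $k$, the sequence $\{x_k\}$ is bounded, and its accumulation points form a
circle. On an open arc of this circle $\nabla f\ne0$, so CAKKT fails there.
\end{theorem}

\begin{proof}
Choose $2\pi$-periodic $C^\infty$ functions $\chi,\zeta\colon\R\to[0,1]$ with
$|\chi'|\le1-\tau\omega$. Within $[0,2\pi]$, let $\chi>0$ exactly on $(3,4)$,
let $\zeta=0$ on $[0,1]$, and let $\zeta=1$ on $[2,5]$. Define
\[
\Gamma(t):=\Big(1+\frac1t\Big)(\cos t,\sin t),\qquad
h(t):=\int_t^\infty\big(\zeta(u)e^{-u}+e^{-9u}\big)\,du .
\]
The iterates will be $x_k=(s_k,\Gamma(t_k))$, with $s_0=0$, $t_0=2\pi j_0$ and
$j_0$ a large integer. We call $[2\pi j,2\pi(j+1))$ lap $j$. On it, we put
\[
\hat f(s,t):=(s-\hat s_j)\chi(t)+h(t),
\]
where $\hat s_j$ is the value of $s_k$ at the first iterate of the lap. We
first generate the run as if $f$ agreed with $\hat f(s,t)$ near the spiral,
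with $t$ the polar angle of $z$. Afterwards we construct such an $f$.

\lead{One iteration.} Suppose that $Z_k=O$, $|s_k|\le1$, and
$\delta_k:=-\partial_t\hat f(s_k,t_k)$ is positive and small. As
$t_k\to\infty$ and $\delta_k\to0$, both $-\nabla_zf(x_k)$ and the chord
$\Gamma(t_k+\delta_k)-\Gamma(t_k)$ equal
$\delta_k((-\sin t_k,\cos t_k)+o(1))$. So some symmetric matrix $B_k=I+o(1)$
maps the chord to $-\nabla_zf(x_k)$. We take $H_k:=\diag[1,B_k]$. Then the
$z$-component of $p_k$ is this chord, and its $s$-component $\xi_k$ minimizes
\[
\chi(t_k)\xi+\tfrac12\xi^2+\frac1{2\sigma_k}\norm{[-Y(\xi)]_+}_F^2,\qquad
Y(\xi):=\begin{pmatrix}1&s_k+\xi\\s_k+\xi&s_k^2+2s_k\xi\end{pmatrix}.
\]
The last term is convex and minimal at $0$, so $-\chi(t_k)\le\xi_k\le0$. We
have $\det Y(\xi_k)=-\xi_k^2$ and
$\lambda_{\max}(Y(\xi_k))\le1+(s_k+\xi_k)^2\le5$. Hence the last term is at
least $\xi_k^4/(50\sigma_k)$, and comparison with $\xi=0$ gives
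\begin{equation}
\label{eq:drift}
|\xi_k|\le(50\sigma_k)^{1/3}.
\end{equation}
If $\chi(t_k)=0$, then $\xi_k=0$ and $\bar Z_{k+1}=O$. In that case
$Z_{k+1}=O$, whatever the type of the iteration. Note also that $F_k=f$.

\lead{One lap.} Let $\epsilon:=e^{-2\pi j}$; the constants below do not depend
on $j$ or $j_0$. We show by induction that, during lap $j$, the steps are
accepted in full, $Z_k=O$, and
\begin{equation}
\label{eq:lap}
|s_k-\hat s_j|\le\epsilon^{3/2}.
\end{equation}
For large $j_0$, these bounds imply $|s_k|\le1$ and
$\epsilon^9/C\le\delta_k\le C\epsilon$. They also imply $\delta_k\ge\epsilon/C$
when $t_k-2\pi j\in[2,5]$.

We shall see that $\xi_k=O(\epsilon^3)$ at each step. Given this, the Hessian
of $\hat f$ has norm at most $1-\tau\omega+o(1)$ on the segment from
$(s_k,t_k)$ to $(s_k+\xi_k,t_k+\delta_k)$. Since $\chi(t_k)\xi_k\le-\xi_k^2$,
the full step decreases $f$ by at least
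\[
\Big(\frac{1+\tau\omega}2-o(1)\Big)(\xi_k^2+\delta_k^2)
\ge\tau\omega\norm{p_k}^2,
\]
and it is accepted.

The lap is entered with $t_k-2\pi j=O(\epsilon)$. While $t_k-2\pi j\in[0,1]$,
we have $\xi_k=0$ and $\delta_k\le\epsilon^9$. So at least $\epsilon^{-9}/2$
iterations start and end in this zone. For these iterations, $r_V=0$ and
\[
r_O=\norm{\nabla F_k(x_{k+1})}=\norm{\nabla f(x_{k+1})}
\in[\epsilon^9/C,\ \epsilon^9].
\]
Each of them that belongs to $\cU$ halves one of $\phi_k,\psi_k,\gamma_k$,
whose value must be at least $\kappa\epsilon^9/C$. This can happen only
$O(\log(1/\epsilon))$ times. So one of them is an F-iterate, and from then on
\begin{equation}
\label{eq:thresholds}
\phi_k,\psi_k,\gamma_k<2\epsilon^9,\qquad\sigma_k=O(\epsilon^9),
\end{equation}
where the last bound comes from Lemma~\ref{lem:basic}(i).

The variable $s$ moves only when $t_k-2\pi j\in(3,4)$. There
$\xi_k=O(\epsilon^3)$ by \eqref{eq:drift} and~\eqref{eq:thresholds}, and there
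are $O(1/\epsilon)$ such iterations because $\delta_k\ge\epsilon/C$. The total
displacement is $O(\epsilon^2)$, which maintains~\eqref{eq:lap}. After each such
step, $t_{k+1}-2\pi j\in[2,5]$. The $z$-components of $\nabla_xL$ and
$\nabla F_k$ at $x_{k+1}$ equal $\nabla_zf(x_{k+1})$, whose norm is at least
$\epsilon/C$. By~\eqref{eq:thresholds}, these are F-iterates, so $Z_{k+1}=O$.
This completes the induction.

\lead{The objective function.} Each lap ends after finitely many steps, so
$t_k\to\infty$ and $\delta_k\to0$. By~\eqref{eq:lap}, $s_k$ converges to some
$s_\infty$, and $\hat s_j-s_\infty=O(e^{-3\pi j})$. Extend
$\tilde h(t):=\hat f(s_\infty,t)$ smoothly to $\R$. This function and each of
its derivatives are $O(e^{-t})$ as $t\to\infty$. Let $\vartheta$ be a
$C^\infty$ function supported in $[-\frac12,\frac12]$ and equal to $1$ on
$[-\frac14,\frac14]$. For $z=\rho(\cos t,\sin t)$, define
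\[
f(s,z):=(s-s_\infty)\chi(t)\vartheta(\rho-1)
+\sum_{i\in\mathbb Z}\vartheta\Big(t+2\pi i-\frac1{\rho-1}\Big)
\tilde h(t+2\pi i),
\]
where the sum is omitted for $\rho\le1$. At most one term of the sum is
nonzero. As $\rho\downarrow1$, each of its derivatives is bounded by a multiple
of a power of $1/(\rho-1)$ times $e^{-1/(\rho-1)}$. Hence
$f\in C^\infty(\R^3)$, and $f$ agrees with $\hat f$ near the spiral, as
required.

The accumulation points are the points $(s_\infty,\cos t,\sin t)$. At them
$\partial_sf=\chi(t)$, which is positive for $t\in(3,4)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The convergence theorem for the revised SQSDP method must be read as a
statement about a subsequence, even for polynomial problems. For analytic
constraints and runs with a feasible accumulation point, multiplier growth of
order $\sigma_k^{-\theta}$ guarantees that all accumulation points are AKKT
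exactly when $\theta<1/2$. In that range, CAKKT is guaranteed for diagonal
constraints but not for general ones. The examples concern infinite runs, and
they do not affect the meaning of the stopping test on~$r$. We leave open
whether Theorem~\ref{thm:main} yields CAKKT for nondiagonal $X$ when the
objective is also analytic.

\section*{Appendix A}

\noindent\textbf{Proof of Lemma~\ref{lem:loj}.}
By (S3), we can choose $\delta>0$ smaller than every positive critical value of
$P$ on $\Omega$. For $\sigma>0$, the pairs $(x,w)$ satisfying~\eqref{eq:set}
form a compact set. This set is nonempty, since it contains $(x,0)$ for every
feasible $x\in\Omega$, and such an $x$ exists by~(g). As $\theta$ is rational,
these sets form a definable family.

By (S1), there is a definable curve $(x(\sigma),w(\sigma))$ that maximizes
$\norm{[w-c(x)]_+}$ over these sets. Put
\[
u(\sigma):=[w(\sigma)-c(x(\sigma))]_+,\qquad V(\sigma):=\norm{u(\sigma)}.
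\]
By (S2), $x(\sigma)$ has a limit $x^0$ as $\sigma\downarrow0$, and there is
$e>0$ with
\[
\sigma x'(\sigma)=O(\sigma^e),\qquad\sigma w'(\sigma)=O(\sigma^{1-\theta}).
\]
Letting $\sigma\downarrow0$ in~\eqref{eq:set} gives $\nabla P(x^0)=0$ and
$P(x^0)\le\delta$. Hence $P(x^0)=0$, and $V(\sigma)\to0$.

If $V$ vanishes near $0$, there is nothing to prove. Otherwise its leading
exponent is positive, and so, for small $\sigma$,
\begin{align*}
V^2\le C\sigma\frac{d}{d\sigma}\Big(\frac{V^2}2\Big)
&=C\big(\inner{u}{\sigma w'}-\inner{J(x)^*u}{\sigma x'}\big)\\
&\le C'\big(V\sigma^{1-\theta}+\sigma^{1+e}\big).
\end{align*}
It follows that $V=O(\sigma^{1-\theta}+\sigma^{(1+e)/2})$. This is the required
bound with $\eta:=\min\{1/2-\theta,\ e/2\}$, valid for all small $\sigma$.
Reducing $\delta$ only shrinks the sets~\eqref{eq:set}, so the lemma
follows.\qed

\end{document}
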